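# Rounds, Calls, and Compounding Errors: Parallel Greedy Algorithms with Imprecise Oracles

Claude

*Autonomous unpublished manuscript*

The greedy algorithm for maximizing a monotone submodular function under a knapsack constraint keeps a constant approximation factor when its items are selected by an $\alpha$-approximate incremental oracle. However, each oracle call has to wait for the previous one. We study the cost of making the calls in parallel. In our model, the oracle can be restricted to any subset of the $n$ items, and the objective can be evaluated for free on items that have already been retrieved.

Let $k$ be the largest size of a feasible set, let the number of rounds $r\le k$ be at least polylogarithmic in $n$, and put $Q_j=n^{1/(j+1)}(k/r)^{j/(j+1)}$. Fix $\alpha>1$, $\varepsilon>0$, and an integer $j\geq1$. For arbitrary weights, we give a randomized algorithm with $r$ rounds and $\tilde O(k+Q_j)$ calls that has the guarantee of the greedy algorithm with a $(1+\varepsilon)\alpha^j$-approximate oracle. The power $\alpha^j$ cannot be avoided. For unit weights and any number of calls between this amount and $o(Q_{j-1})$, we prove that the optimal approximation factor is

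$$1-\Big(1-\frac1{\alpha k}\Big)^{r}\Big(1-\frac1{\alpha^jk}\Big)^{k-r}\pm O(\varepsilon).$$

Moreover, if $k$ and the number of calls are $n^{o(1)}$, then no algorithm with $r$ rounds improves by a constant on the guarantee of $r$ ordinary greedy steps, however close the fixed $\alpha>1$ is to $1$. With an exact oracle, polylogarithmically many rounds and $\tilde O(k)$ calls recover the full greedy guarantee up to $\varepsilon$.

Keywords: *Submodular maximization, knapsack, approximate incremental oracle, parallel algorithms, query complexity*

## 1. Introduction.

A greedy algorithm reduces the maximization of a submodular function to a sequence of searches for a single good item. When the items are numerous, this search is often handed to a subroutine that solves it only approximately. Goundan and Schulz (2007) analyzed such algorithms for matroid constraints, and Münch and Raach did so for a knapsack constraint. In both cases, the guarantee depends continuously on the error of the subroutine.

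These algorithms run one search after another. Since the searches are the expensive part, one would like to run many of them at once. We show that imprecision has a much stronger effect in this setting, and we quantify it.

**Definition 1.** *An **instance** $(I,f,w,B)$ consists of items $I=\{1,\dots,n\}$, a normalized, monotone increasing, submodular function $f\colon2^I\to\mathbb R_{\ge0}$, a capacity $B$, and weights $0<w_i\le B$ with $w(I)>B$. A set $S$ is **feasible** if $w(S)\le B$. We write $\mathrm{Opt}$ for the largest value and $k$ for the largest cardinality of a feasible set, so $1\le k<n$. The instance has **unit weights** if $w\equiv1$ and $B=k$.*

We put $f(i|R)=f(R\cup\{i\})-f(R)$ and call $d(i|R)=f(i|R)/w_i$ the **relative marginal gain** of $i$. It does not increase as $R$ grows, and it is zero for $i\in R$.

**Definition 2.** *Let $\alpha\ge1$. Given sets $R,X\subseteq I$ with $X\not\subseteq R$, an **$\alpha$-approximate incremental oracle** returns an item $i^*\in X\setminus R$ with*
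$$d(i^*|R)\ge\frac1\alpha\max_{i\in X\setminus R}d(i|R).$$
*Its choice may depend on everything that has happened before.*

The oracle of Münch and Raach is the case $X=I$. The candidate set $X$ lets simultaneous calls search different parts of $I$. Without it, they could all return the same item.

**Definition 3.** *An **$(r,Q)$-algorithm** is a possibly randomized algorithm that is given $I$, $w$, $B$, and $\alpha$. It maintains a set of **known** items, which is initially empty, and has three operations.*

- *It may **inspect** any item at any time. The item becomes known.*
- *It may make an **oracle call** $(R,X)$, where $R$ consists of known items and $X$ is arbitrary. The answer becomes known. Oracle calls are grouped into **rounds**, and all calls of a round are specified before any of them is answered.*
- *It may evaluate $f$ on any set of known items at no cost.*

*The algorithm uses at most $r$ rounds and at most $Q$ **calls**, where every inspection and every oracle call counts as one call. It returns a feasible set $S$ of known items. It has **approximation factor** $\rho$ on a class of instances if $\mathbb E f(S)\ge\rho\,\mathrm{Opt}$ for every instance in the class and every $\alpha$-approximate incremental oracle.*

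The greedy algorithm needs at most $k+1$ rounds and $k+1$ calls. At the other extreme, $n$ calls reveal the whole instance and make the oracle superfluous. We ask what is possible with fewer than $k$ rounds and fewer than $n$ calls. The answer is expressed by the following quantities.

**Definition 4.** *For integers $1\le r\le k$ and $j\ge0$, let $s=k/r$ and*
$$Q_j=s\Big(\frac ns\Big)^{1/(j+1)},\qquad \rho_j=1-\Big(1-\frac1{\alpha k}\Big)^{r}\Big(1-\frac1{\alpha^jk}\Big)^{k-r}.$$
*Throughout, $0<\varepsilon\le\frac12$ and $\Lambda=\lceil\log_2(\alpha n/\varepsilon)\rceil$.*

### 1.1. Results.

Our main result is a pair of matching bounds. Fix $\alpha>1$, $j\ge1$, and $\varepsilon$.

First, suppose that $r\le k$ is at least a sufficiently large multiple of $\log^2n$. We show that $r$ rounds and $O((k+Q_j)\log^4n)$ calls suffice to simulate the greedy algorithm with a $(1+\varepsilon)\alpha^j$-approximate oracle, for arbitrary weights (Theorem 2). For unit weights, the same resources yield the factor $\rho_j-4\varepsilon$ (Theorem 3).

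Second, if $k\le Q\le\varepsilon^3Q_{j-1}/(2j)$, then no $(r,Q)$-algorithm has a factor above $\rho_j+5\varepsilon$ (Theorem 4). This holds for unit weights, weighted coverage functions, and a deterministic oracle that is fixed in advance.

Thus the optimal factor for unit weights is a step function of the number of calls, and we locate each step up to a polylogarithmic factor. For example, let $k=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$, and let $r=\lceil\log^3n\rceil$. Ignoring polylogarithmic factors at the endpoints, the first steps are as follows.

| Number of calls | Optimal factor as $n\to\infty$ |
|---|---|
| between $n^{1/2}k^{1/2}$ and $n$ | $1-e^{-1/\alpha}$ |
| between $n^{1/3}k^{2/3}$ and $n^{1/2}k^{1/2}$ | $1-e^{-1/\alpha^2}$ |
| between $n^{1/4}k^{3/4}$ and $n^{1/3}k^{2/3}$ | $1-e^{-1/\alpha^3}$ |

In Section 4 we derive three consequences for unit weights.

- For fixed $\alpha>1$, suppose that $k$ and $Q$ are at most a sufficiently small power of $n$. Then stopping the ordinary greedy algorithm after $r$ steps is optimal up to $O(\varepsilon)$. This remains true if $f$ may be evaluated on arbitrary sets at the price of one call each.
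- For fixed $\alpha>1$, keeping the sequential guarantee with $r\le k/2$ rounds requires $\Omega(k+\sqrt{nk/r})$ calls. This is tight up to logarithmic factors when $r$ is at least polylogarithmic.
- Let $k=\lfloor n^\kappa\rfloor$, and allow polylogarithmically many rounds and $k\operatorname{polylog}n$ calls. Factors arbitrarily close to $1-1/e$ are attainable if $\alpha-1=O(\log\log n/\log n)$. No constant factor is attainable if $\alpha-1$ is of larger order.

### 1.2. Related work.

With an exact oracle, the greedy algorithm has the factor $1-1/e$ for unit weights (Nemhauser et al. 1978). For arbitrary weights, Wolsey (1982) proved the factor $0.357\ldots$ for the variant that stops at the first item that does not fit. Baliga et al. (2026) gave explicit tight instances for it. Goundan and Schulz (2007) and Münch and Raach extended the two guarantees to $\alpha$-approximate oracles. These algorithms use one round per item.

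Parallel submodular maximization has mostly been studied with value queries, starting with Balkanski and Singer (2018). For unit weights and fixed $\varepsilon$, the factor $1-1/e-\varepsilon$ is attainable in $O(\log n)$ rounds (Balkanski et al. 2019; Ene and Nguyen 2019). Chekuri and Quanrud (2019) also treat packing constraints. These algorithms evaluate every item, so they use at least $n$ calls in our model. The distributed algorithms of Barbosa et al. (2016) need few rounds of communication, but each machine runs the greedy algorithm sequentially.

Li et al. (2020) proved that polynomially many rounds of value queries are needed to come polynomially close to $1-1/e$. Neagu et al. (2026) proved a limit that reads $1-(1-1/k)^r$ for functions of unrestricted curvature. It applies to algorithms that see only the marginal gains at their current solution. Our bounds place no such condition on the algorithm.

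The accumulation of errors is familiar from sorting and selection with imprecise comparisons (Ajtai et al. 2015), including the parallel versions of these problems (Gopi et al. 2020; Trevisan 2023). There, the values are fixed and a query compares two of them. Here, a single call finds an approximate maximum of any set. The errors accumulate because the answers to simultaneous calls can make each other worthless.

Our algorithm uses decreasing thresholds, as in Badanidiyuru and Vondrák (2014) and Kumar et al. (2015). It also uses the fact that few good items remain once a random sample contains none. This is the sample-and-prune argument of Kumar et al. (2015), which is related to Clarkson (1995). Hard instances with random layers of geometrically changing size appear in Balkanski and Singer (2018). What we add is a chain of samples that loses one factor $\alpha$ per link, a batching step that trades rounds for calls, and an oracle that shows both to be optimal up to logarithmic factors.

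## 2. A greedy algorithm that uses an approximate incremental oracle in few rounds.

In this section, the weights are arbitrary. We first recall what is known about approximate greedy steps.

**Definition 5.** *Let $\beta\ge1$. Adding an item $i\notin R$ to $R$ is a **$\beta$-greedy step** if $\beta\,d(i|R)\ge\max_{e\in I}d(e|R)$.*

**Lemma 1.** *(cf. Wolsey 1982; Münch and Raach) Every $R\subseteq I$ satisfies $\mathrm{Opt}\le f(R)+B\max_{e\in I}d(e|R)$. If adding $i$ to $R$ is a $\beta$-greedy step, then*
$$\mathrm{Opt}-f(R\cup\{i\})\le\Big(1-\frac{w_i}{\beta B}\Big)\big(\mathrm{Opt}-f(R)\big).$$

*Proof.* For an optimal solution $O$, monotonicity and submodularity give $f(O)\le f(R)+\sum_{e\in O}w_e\,d(e|R)$. This proves the first claim. It follows that $f(i|R)\ge\frac{w_i}{\beta B}(\mathrm{Opt}-f(R))$, which is the second. $\square$

**Theorem 1.** *(Münch and Raach, Theorem 4) Start with $R=\emptyset$ and make $\beta$-greedy steps until the addition of an item $i$ first gives $w(R)>B$. Then the better of $R\setminus\{i\}$ and $\{i\}$ has value at least $(1-e^{-\gamma/\beta})\,\mathrm{Opt}$, where $\gamma\in[0,1]$ solves $e^{\gamma/\beta}=1+\frac{1-\gamma}\beta$.*

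Our three procedures share a current solution $R$. To **pack** an item $i$ means to add it to $R$. If this gives $w(R)>B$, the knapsack **overflows**: the entire computation stops and returns the better of $R\setminus\{i\}$ and $\{i\}$. Hence $|R|\le k+1$ at all times. For $\sigma>0$, let
$$A(R,\sigma)=\{i\in I: d(i|R)\ge\sigma\}.$$
This set shrinks as $R$ grows.

The first procedure searches a given set $Y$ by repeated halving.

**Algorithm 1: $\mathrm{Sweep}(Y,\sigma)$.**

1. Set $\mathcal X\leftarrow\{Y\}$.
2. Delete from $\mathcal X$ all subsets of $R$, including empty sets. If no set remains, return.
3. In one round, make the call $(R,X)$ for every $X\in\mathcal X$. Mark $X$ if its answer $i_X$ satisfies $d(i_X|R)\ge\sigma$.
4. For each marked $X$ in turn, pack $i_X$ if $d(i_X|R)\ge\sigma$ still holds for the current $R$.
5. Delete the unmarked sets. Replace each marked $X$ by two parts of $X\setminus\{i_X\}$ whose sizes differ by at most one. Go to Line 2.

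**Lemma 2.** *Let $R$ be the solution when $\mathrm{Sweep}(Y,\sigma)$ starts, and let $R'$ be the solution when it returns or the knapsack overflows.*

1. *The procedure uses at most $\Lambda$ rounds. Every item it packs has relative marginal gain at least $\sigma$ at that moment.*
2. *If the procedure returns, then $Y\cap A(R',\alpha\sigma)=\emptyset$.*
3. *The procedure makes at most $1+2\,\big|Y\cap\big(A(R,\sigma)\setminus A(R',\sigma)\big)\big|$ calls.*

*Proof.* The sets queried in the $t$-th round are nonempty and have at most $n/2^{t-1}$ items. Hence $t\le\log_2n+1\le\Lambda$. Together with Line 4, this proves the first claim.

An item of $Y$ can leave the sets of $\mathcal X$ in three ways. If it leaves in Line 2, its gain is zero. If it belongs to an unmarked set, its relative marginal gain is below $\alpha\sigma$ by Definition 2. If it is the answer for a marked set, its relative marginal gain is below $\sigma$ after Line 4, whether or not it was packed. Since gains never increase, the second claim follows.

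Every call except the first is made on one of the two parts of a set that was marked in an earlier, completed iteration. The answers for these marked sets are distinct items of $Y$. They lie in $A(R,\sigma)$ by Line 3 and outside $A(R',\sigma)$ by Line 4. This proves the third claim. $\square$

A sweep therefore removes the items above $\alpha\sigma$, but its cost is governed by the items above $\sigma$, which may be far more numerous. We thin those out beforehand, using a smaller sample and a lower threshold. We also divide each sample into $b$ batches. An item then causes calls only if it falls below the threshold while its own batch is being swept.

The next procedure has integer parameters $j\ge1$ and $1\le b\le k$, and a real parameter $G\ge1$. All random choices are independent and are made when they are needed.

**Algorithm 2: $\mathrm{Clear}(\tau)$.**

1. Set $\sigma_\ell\leftarrow\tau/\alpha^\ell$ for $0\le\ell\le j$.
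2. *Stage $j$.* Sample each item with probability $G^{-j}$. For each sampled item $i$ in turn, inspect it, and pack it if $d(i|R)\ge\sigma_j$.
3. *Stage $\ell$, for $\ell=j-1,\dots,0$.* Sample each item with probability $G^{-\ell}$, and put each sampled item into one of the batches $Y_1,\dots,Y_b$ uniformly at random. For $t=1,\dots,b$, run $\mathrm{Sweep}(Y_t,\sigma_{\ell+1})$.

**Lemma 3.** *The procedure $\mathrm{Clear}(\tau)$ uses at most $jb\Lambda$ rounds and packs only items of relative marginal gain at least $\tau/\alpha^j$. Unless the knapsack overflows, it ends with $A(R,\tau)=\emptyset$.*

*Moreover, let $0<\delta<1$ and $U=4k\ln n+\ln(3j/\delta)$. With probability at least $1-\delta$, the number of calls is at most*
$$2nG^{-j}+U+j\Big(b+2U+\frac{4UG}b\Big).\tag{1}$$

*Proof.* The first sentence follows from Lemma 2. At the end of Stage $\ell$, the sample of that stage is disjoint from $A(R,\sigma_\ell)$. For $\ell=j$ this follows from Line 2, and for $\ell<j$ it follows from Lemma 2. The sample of Stage $0$ is $I$, which proves the second sentence.

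To count the calls, we use two elementary facts. First, let $Z$ be a sum of independent indicators with $\mathbb EZ\le\mu$. Then $\mathbb Ee^Z\le e^{(e-1)\mu}$, and hence
$$\Pr[Z\ge2\mu+U]\le e^{-U}.\tag{2}$$
Second, fix a set $R^0$. A chain $R^0\subseteq R^1\subseteq\dots\subseteq R^b$ with $|R^b|\le k+1$ is described by at most $k+1$ pairs, each consisting of an item and the index at which it enters. So there are at most $(nb+1)^{k+1}\le n^{4k}$ such chains. The same bound holds for the number of sets with at most $k+1$ items.

We now exclude three kinds of events.

*A large first sample.* By (2), the sample of Stage $j$ has more than $2nG^{-j}+U$ items with probability at most $e^{-U}$.

*Many remaining items.* Let $1\le\ell\le j$. If a fixed set $R'$ satisfies $|A(R',\sigma_\ell)|>UG^\ell$, then the sample of Stage $\ell$ misses $A(R',\sigma_\ell)$ with probability at most $e^{-U}$. We take a union bound over all $R'$ with $|R'|\le k+1$. Except with probability $n^{4k}e^{-U}$, a completed Stage $\ell$ ends with
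$$|A(R,\sigma_\ell)|\le UG^\ell.\tag{3}$$

*Expensive batches.* Let $0\le\ell<j$. Condition on everything before Stage $\ell$, and suppose that the current solution $R^0$ satisfies (3) with index $\ell+1$. Fix a chain $R^0\subseteq\dots\subseteq R^b$ as above. The sets
$$D_t=A(R^{t-1},\sigma_{\ell+1})\setminus A(R^t,\sigma_{\ell+1}),\qquad 1\le t\le b,$$
are disjoint subsets of $A(R^0,\sigma_{\ell+1})$. Hence $Z=\sum_t|Y_t\cap D_t|$ is a sum of independent indicators, and
$$\mathbb EZ\le\frac{G^{-\ell}}b\,UG^{\ell+1}=\frac{UG}b.$$
Except with probability $n^{4k}e^{-U}$, the bound $Z\le2UG/b+U$ holds for all chains simultaneously.

It then holds for the chain in which $R^t$ is the actual solution after the $t$-th sweep, however the oracle answers. If the knapsack overflows, we complete this chain by repeating its last set. By Lemma 2, Stage $\ell$ makes at most $b+2Z\le b+2U+4UG/b$ calls.

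The excluded events have total probability at most $(2j+1)n^{4k}e^{-U}\le\delta$. Outside them, summing over the stages gives (1). $\square$

The main algorithm applies Algorithm 2 to decreasing thresholds. It treats very light items separately, so that the number of thresholds does not depend on the range of the weights.

**Algorithm 3.**

*Input:* parameters $j,r,\varepsilon$, and a feasible set $R$ of known items, by default $R=\emptyset$.

1. Set $T\leftarrow\lceil\Lambda/\varepsilon\rceil$, $\;b\leftarrow\lfloor(r-1)/(jT\Lambda)\rfloor$, and $G\leftarrow(n/s)^{1/(j+1)}$.
2. Inspect all items of $L=\{i:w_i\le B/(k+1)\}$.
3. Make the call $(\emptyset,I\setminus L)$. Let $z$ be its answer, and set $\tau_0\leftarrow\alpha\,d(z|\emptyset)$.
4. While $\max_{i\in L}d(i|R)>\tau_0$, pack an item of $L$ attaining the maximum. If $L=\emptyset$, skip this line.
5. If $\tau_0>0$, then for $t=1,\dots,T$ run $\mathrm{Clear}(\tau_t)$ with $\tau_t=\tau_0(1+\varepsilon)^{-t}$.
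6. Return $R$.

**Theorem 2.** *Let $\alpha\geq1$, $1\le j\le\Lambda$, and $2j\Lambda^2/\varepsilon\le r\le k$. Put $\beta=(1+\varepsilon)\alpha^j$. For every instance and every $\alpha$-approximate incremental oracle, Algorithm 3 has the following properties.*

1. *It uses at most $r$ rounds and makes only $\beta$-greedy steps.*
2. *Either the knapsack overflows, or the returned set has value at least $(1-\varepsilon)\,\mathrm{Opt}$.*
3. *With probability at least $1-\varepsilon$, the number of calls is*
$$O\Big(\frac{j\Lambda^2}{\varepsilon}\,k+\frac{j^2\Lambda^4}{\varepsilon^2}\,Q_j\Big).$$

*In particular, when started with $R=\emptyset$, it returns a solution of value at least $(1-e^{-\gamma/\beta})\,\mathrm{Opt}$, with $\gamma$ as in Theorem 1.*

*Proof.* Any $k+1$ items of $L$ would form a feasible set. Hence $|L|\le k<n$, and Line 3 is well defined. Since $\Lambda/\varepsilon\ge4$, we have $1+jT\Lambda\le2j\Lambda^2/\varepsilon\le r$. Thus $1\le b\le k$ and $1/b=O(j\Lambda^2/(\varepsilon r))$. By Lemma 3, the number of rounds is at most $1+Tjb\Lambda\le r$.

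Items outside $L$ always have relative marginal gain at most $\tau_0$. So Line 4 makes exact greedy steps, and afterwards all relative marginal gains are at most $\tau_0$. By Lemma 3 and induction, they are at most $\tau_{t-1}=(1+\varepsilon)\tau_t$ throughout $\mathrm{Clear}(\tau_t)$. Every item packed there has relative marginal gain at least $\tau_t/\alpha^j$. This proves the first property.

Suppose that Line 6 is reached. Then $R$ is feasible, and all relative marginal gains are at most
$$\tau_0(1+\varepsilon)^{-T}\le\tau_0\,2^{-\Lambda}\le\frac{\varepsilon\,d(z|\emptyset)}{k+1}\le\frac{\varepsilon f(\{z\})}B\le\frac{\varepsilon\,\mathrm{Opt}}B.$$
Here we used $n\ge k+1$ and $w_z>B/(k+1)$. Lemma 1 gives the second property.

For the third property, apply Lemma 3 with $\delta=\varepsilon/T$ to each of the $T$ thresholds. Then $U=O(k\Lambda)$. The choice of $G$ gives $nG^{-j}=sG=Q_j$, and therefore $UG/b=O(j\Lambda^3Q_j/\varepsilon)$. Multiplying (1) by $T$ and adding the at most $k+1$ calls of Lines 2 and 3 yields the stated bound.

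If the knapsack overflows, the last assertion is Theorem 1. Otherwise it follows from
$$1-e^{-\gamma/\beta}=\frac{1-\gamma}{1-\gamma+\beta}\le\frac12\le1-\varepsilon.\qquad\square$$

For an exact oracle, a large $j$ does no harm. Take $j=\Lambda$ and $r=\lceil2\Lambda^3/\varepsilon\rceil$, so that $Q_j\le2k/r$. Then Theorem 2 gives $\beta=1+\varepsilon$ with $O(\Lambda^3/\varepsilon)$ rounds and $O(k\Lambda^3/\varepsilon)$ calls. If this $r$ exceeds $k$, the sequential greedy algorithm already meets these bounds.

For unit weights, we can do slightly better than Theorem 2 by spending most rounds on ordinary greedy steps.

**Theorem 3.** *Let $\alpha\geq1$, $1\le j\le\Lambda$, and $2j\Lambda^2/\varepsilon^2\le r\le k$. For unit weights, there is an $(r,Q)$-algorithm with approximation factor at least $\rho_j-4\varepsilon$ and*
$$Q=O\Big(\frac{j\Lambda^2}{\varepsilon}\,k+\frac{j^2\Lambda^4}{\varepsilon^3}\,Q_j\Big).$$

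*Proof.* Let $r'=\lceil\varepsilon r\rceil$. In each of the first $r-r'$ rounds, make the call $(R,I)$ and pack its answer. Then run Algorithm 3 from the current $R$, with $r'$ in place of $r$. This replacement increases $Q_j$ by a factor of at most $1/\varepsilon$. If the bound on the number of calls in Theorem 2 is about to be exceeded, return $\emptyset$. This happens with probability at most $\varepsilon$.

Otherwise, either the output has value at least $(1-\varepsilon)\mathrm{Opt}$, or $k+1$ items are packed. In the second case, Lemma 1 shows that the first $k$ of them have value at least
$$\Big[1-\Big(1-\frac1{\alpha k}\Big)^{r-r'}\Big(1-\frac1{(1+\varepsilon)\alpha^jk}\Big)^{k-r+r'}\Big]\mathrm{Opt}.$$
Compare this product of $k$ numbers in $[0,1]$ with the product in $\rho_j$. There are $r'$ factors that differ by at most $1/k$, and all others differ by at most $\varepsilon/k$. Since $k\ge r\ge1/\varepsilon$, we have $r'/k\le2\varepsilon$. So the bracket is at least $\rho_j-3\varepsilon$, and the claim follows by taking expectations. $\square$

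## 3. A matching bound for all algorithms.

We now show that $\rho_j$ cannot be improved until the number of calls approaches $Q_{j-1}$.

**Theorem 4.** *Let $\alpha>1$, $j\ge1$, $1\le r\le k<n$, and*
$$k\le Q\le\frac{\varepsilon^3}{2j}\,Q_{j-1}.\tag{4}$$
*On unit-weight instances with $n$ items and capacity $k$, no $(r,Q)$-algorithm has an approximation factor above $\rho_j+5\varepsilon$. This holds even if $f$ is a weighted coverage function and the answer of the oracle is a fixed function of $(R,X)$.*

The instance has levels $0,\dots,j$. From one level to the next, the items become much more numerous and lose a factor of about $\alpha$ in value. The oracle can therefore almost always answer with an item one level worse than the best candidate. On the intermediate levels, it takes these answers from a few clusters of mutually redundant items. All calls of one round then uncover only a few new clusters.

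We first describe the random instance. Put
$$\theta=\frac{\varepsilon^2k}{jQ}\le\frac14,\qquad h=\Big\lceil\frac{\varepsilon k}r\Big\rceil,\qquad p_\ell=\frac1{\alpha^\ell k}\quad(0\le\ell\le j).$$
We will use that
$$rh\le r+\varepsilon k,\qquad\text{and hence}\qquad rh+\varepsilon k\le2k.\tag{5}$$
Let $(\pi_0,\dots,\pi_j)$ be the probability vector with
$$\pi_{j-1}=\theta\pi_j,\qquad \pi_{\ell-1}=\theta\,\frac h{2k}\,\pi_\ell\quad(1\le\ell\le j-1).\tag{6}$$
Then $\pi_{\ell-1}\le\theta\pi_\ell$ for all $\ell\geq1$, so $\pi_j\ge\frac12$.

Every item independently receives a **type**, consisting of a level and possibly a label. The level is $\ell$ with probability $\pi_\ell$. The type of item $i$ determines a subset $E_i$ of the unit cube with coordinates $x_0,x_1,\dots,x_{2k},y_1,\dots,y_n$.

- An item of level $0$ has a uniform label $c\in\{1,\dots,k\}$, and $E_i=\{\frac{c-1}k\le x_0<\frac{c-\varepsilon}k\}$.
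- An item of level $\ell$ with $0<\ell<j$ has a uniform label $c\in\{1,\dots,2k\}$, called its **cluster**, and $E_i=\{x_c<p_\ell\}$.
- An item of level $j$ has no label, and $E_i=\{y_i<p_j\}$.

Let $f(S)$ be the volume of $\bigcup_{i\in S}E_i$. The sets $E_i$ divide the cube into finitely many cells, so $f$ is a weighted coverage function.

**Lemma 4.** *Let $O$ contain one item of level $0$ for each label that occurs on that level. Then $|O|\le k$, $f(O)\le1-\varepsilon$, and $\mathbb Ef(O)\ge1-2\varepsilon$.*

*Proof.* Each item of $O$ contributes exactly $(1-\varepsilon)/k$. By (6) and $h/(2k)\ge\varepsilon/(2r)$, the expected number of items of level $0$ with a given label is
$$\frac{n\pi_0}k\ge\frac n{2k}\,\theta^j\Big(\frac\varepsilon{2r}\Big)^{j-1}=\frac1\varepsilon\cdot\frac ns\Big(\frac{\varepsilon^3s}{2jQ}\Big)^j\ge\frac1\varepsilon.$$
The last inequality follows from (4) and $Q_{j-1}=s(n/s)^{1/j}$. Thus each label is missing with probability at most $e^{-1/\varepsilon}\le\varepsilon$, and $\mathbb Ef(O)\ge(1-\varepsilon)^2$. $\square$

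Next, we define the oracle.

**Definition 6.** *A set $R$ is **regular** if it contains at most $\varepsilon k$ items of level $0$ and at least $h$ clusters have no item in $R$. In this case, let $H(R)$ consist of the $h$ such clusters with the smallest labels.*

*A type, or an item of that type, is a **decoy** for $R$ if it has level $j$ or its cluster lies in $H(R)$. A type of level $\ell$ has **rank** $\ell-1$ if it is a decoy for $R$, and rank $\ell$ otherwise.*

Let $g(i|R)=\alpha f(i|R)$ if $R$ is regular and $i$ is a decoy for $R$. In all other cases, let $g(i|R)=f(i|R)$. On the call $(R,X)$, the oracle returns the item of smallest index among the maximizers of $g(\cdot|R)$ on $X\setminus R$. Since $f(i|R)\le g(i|R)\le\alpha f(i|R)$, this oracle is $\alpha$-approximate.

For regular $R$, sort $X\setminus R$ by increasing rank, and by increasing index within each rank. Let $P(R,X)$ be the initial segment that ends with the first decoy. If there is no decoy, let $P(R,X)=X\setminus R$.

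**Lemma 5.** *If $R$ is regular, the answer to $(R,X)$ lies in $P(R,X)$. It is determined by $R$, $P(R,X)$, and the types of the items in these two sets.*

*Proof.* The part of the cube not covered by $R$ is a product of one-dimensional sets. Let $u$ be its volume, and let $u_c$ be the measure of its factor in coordinate $x_c$. Regularity gives $u_0\ge1-\varepsilon$. Since $p_\ell<1$ for $\ell\geq1$, all other factors are positive as well, so $u>0$. Consider an item $i\notin R$.

If $i$ has level $0$, then $f(i|R)\le\frac{1-\varepsilon}k\cdot\frac u{u_0}\le p_0u$.

If $i$ has level $0<\ell<j$ and cluster $c$, then
$$f(i|R)=\max\{0,\,p_\ell-(1-u_c)\}\,\frac u{u_c}\le p_\ell u,$$
with equality if $R$ has no item of cluster $c$.

If $i$ has level $j$, then $f(i|R)=p_ju$.

Hence an item $i\notin R$ of rank $m$ satisfies $g(i|R)\le p_mu$, with equality if it is a decoy. An item that comes after the first decoy $z$ either has larger rank and a strictly smaller value of $g$, or has the same rank, a larger index, and no larger value of $g$. The oracle prefers $z$ in both cases. Finally, the values of $g(\cdot|R)$ on $P(R,X)$ are determined by the types in $R\cup P(R,X)$. $\square$

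Fix a deterministic $(r,Q)$-algorithm. We follow its run and **expose** information about the random instance. The calls are processed one at a time, in a fixed order within each round.

- An inspection exposes the inspected item and its type.
- An oracle call $(R,X)$ exposes the items of $P(R,X)$ and their types.
- If a round contains a call whose set $R$ is not regular, we abandon the process before that round.

The **history** records what each processed call has exposed. By Lemma 5, every known item is exposed, and the history determines everything the algorithm has seen, including its evaluations of $f$.

An item is a **leak** if it is first exposed by an inspection and has level less than $j$, or if it is first exposed by a call $(R,X)$ and is not a decoy for $R$. The key point is that leaks are rare, however the algorithm chooses its candidate sets.

**Lemma 6.** *With probability at least $1-\varepsilon$, the process has at most $\varepsilon k$ leaks.*

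*Proof.* Call a set of types *closed* if, whenever it contains a type of level $\ell<j$, it contains all types of level $\ell+1$. Intersections of closed sets are closed.

We claim that, conditioned on any history of positive probability, the types of the unexposed items are independent. Moreover, each of them has the original distribution conditioned on a closed set.

By induction on the calls, a given history occurs if and only if two conditions hold. First, every exposed item has its recorded type. Second, for every processed oracle call $(R,X)$, every still unexposed item $i\in X\setminus R$ comes after the decoy that ends $P(R,X)$. If that call had no decoy, there is no such item $i$.

The history fixes the types in $R$ and the type and index of this decoy. So the second condition says that the rank of the type of $i$ with respect to $R$ is at least some fixed number. This condition concerns $i$ alone. It defines a closed set, because types of level $\ell$ have rank at most $\ell$ and types of level $\ell+1$ have rank at least $\ell$. The claim follows.

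Now condition on a history, and suppose that the next call is an oracle call $(R,X)$. Fix $0\le\ell<j$. Under the original distribution, an item is a decoy of level $\ell+1$ with probability $\frac h{2k}\pi_{\ell+1}$ if $\ell+1<j$, and with probability $\pi_j$ if $\ell+1=j$. By (6), this equals $\pi_\ell/\theta$ in both cases.

For an unexposed item $i\in X\setminus R$, let $a_i$ be the conditional probability that it has level $\ell$ and is not a decoy. Let $q_i$ be the conditional probability that it is a decoy of level $\ell+1$. If $a_i>0$, then the closed set of $i$ contains all types of level $\ell+1$. Hence $a_i\le\theta q_i$ in every case.

Both kinds of items have rank $\ell$. Therefore $i$ can become a leak of level $\ell$ only if no unexposed item $i'<i$ of $X\setminus R$ is a decoy of level $\ell+1$. By independence, the expected number of new leaks of level $\ell$ is at most
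$$\sum_ia_i\prod_{i'<i}(1-q_{i'})\le\theta\sum_iq_i\prod_{i'<i}(1-q_{i'})\le\theta,$$
where $i$ and $i'$ range over the unexposed items of $X\setminus R$. Summing over $\ell$, the call creates at most $j\theta$ leaks in expectation.

Suppose instead that the next call inspects an unexposed item. By closedness and $\pi_\ell\le\theta\pi_{\ell+1}$, the conditional probability of level $\ell$ is at most $\theta$ times that of level $\ell+1$. Summing over $\ell<j$ shows that the item is a leak with probability at most $\theta$.

The expected total number of leaks is thus at most $j\theta Q=\varepsilon^2k$. Markov's inequality completes the proof. $\square$

Lemma 6 does not use the bound on the number of rounds. That bound enters in the next step.

**Lemma 7.** *If the process has at most $\varepsilon k$ leaks, then it is not abandoned, and every set $S$ of at most $k$ exposed items satisfies $f(S)\le\rho_j+2\varepsilon$.*

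*Proof.* Call a cluster *touched* if it contains an exposed item. Let $\mathcal C$ be the set of touched clusters at the start of a round that is carried out. Every set $R$ used in this round consists of items known before the round, so no cluster outside $\mathcal C$ has an item in $R$. Hence $H(R)\setminus\mathcal C$ is contained in the $h$ smallest clusters outside $\mathcal C$. These are the same for all calls of the round.

Thus each round touches at most $h$ new clusters through decoys. Every other touched cluster contains a leak. Also, every exposed item of level $0$ is a leak.

At the start of any round, at most $(r-1)h+\varepsilon k\le2k-h$ clusters are touched, by (5). At most $\varepsilon k$ items of level $0$ are exposed. So every set of known items is regular, and the process is not abandoned.

At the end, the number of touched clusters plus the number of exposed items of level $0$ is at most $rh+\varepsilon k\le r+2\varepsilon k$. Delete from $S$ its items of level $0$. If $S$ meets more than $r$ clusters, also delete whole clusters until $r$ remain. At most $2\varepsilon k$ items of level $0$ and clusters are deleted in total. Each covers volume at most $1/k$, so the value decreases by at most $2\varepsilon$.

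The remaining set meets $m\le r$ clusters and has at most $k-m$ items of level $j$. The items of cluster $c$ cover only points with $x_c<p_1$. Hence the uncovered volume is at least
$$(1-p_1)^m(1-p_j)^{k-m}\ge(1-p_1)^r(1-p_j)^{k-r}=1-\rho_j.\qquad\square$$

*Proof of Theorem 4.* By Lemmas 6 and 7 and $f\le1$, the output $S$ of every deterministic $(r,Q)$-algorithm satisfies $\mathbb Ef(S)\le\rho_j+3\varepsilon$ on the random instance. Averaging over the random choices extends this bound to randomized algorithms. If the algorithm has approximation factor $\rho\in[0,1]$, Lemma 4 gives
$$\rho-2\varepsilon\le\rho\,\mathbb E\,\mathrm{Opt}\le\mathbb Ef(S)\le\rho_j+3\varepsilon.\qquad\square$$

In particular, the parameter $\alpha^j$ in Theorem 2 is best possible for $r=o(k)$ and $k\le Q=o(Q_{j-1})$, with $\alpha$ and $j$ fixed. In this range, $\rho_j\to1-e^{-1/\alpha^j}$. A simulation with a fixed $\beta<\alpha^j$ would give the larger factor $1-e^{-1/\beta}$ for unit weights.

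## 4. The effect of a small imprecision on parallelism.

Throughout this section, we consider unit weights. We first show that the negative result survives when the algorithm is not confined to known items.

**Definition 7.** *An **unrestricted $(r,Q)$-algorithm** may evaluate $f$ on any set at any time, may use any sets $R$ and $X$ in its oracle calls, and may return any feasible set. It makes at most $Q$ evaluations and oracle calls in total. Only the oracle calls have to be grouped into at most $r$ rounds.*

For unit weights, Line 4 of Algorithm 3 is skipped, and the algorithm evaluates $f$ only $O(1)$ times per call. So our positive results also hold with this way of counting.

**Theorem 5.** *Let $\alpha>1$, $j\geq1$, $1\le r\le k<n$, and $K=\lceil\alpha^jk\ln(1/\varepsilon)\rceil$. Suppose that*
$$k\le Q\le\frac{\varepsilon^3}{2j(K+4)}\,Q_{j-1}.$$
*Then no unrestricted $(r,Q)$-algorithm has an approximation factor above $\rho_j+5\varepsilon$ on unit-weight instances with $n$ items and capacity $k$.*

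*Proof.* Take the random function $f$ of Section 3 for $Q'=(K+4)Q$ calls, and let $\hat f=\min\{f,1-\varepsilon\}$. This function is normalized, monotone increasing, and submodular. By Lemma 4, its expected optimum is at least $1-2\varepsilon$.

We define an oracle for $\hat f$. If $f(R)\ge1-\varepsilon$, all gains vanish, and the oracle returns the first item of $X\setminus R$. Otherwise it answers like the oracle for $f$. This answer is $\alpha$-approximate because $\hat f(i|R)=\min\{f(i|R),\,1-\varepsilon-f(R)\}$.

We simulate a deterministic unrestricted algorithm on $\hat f$ by an $(r,Q')$-algorithm on $f$. To *resolve* a set $S$, inspect its unknown items one by one. Stop when all of $S$ is known or the known part of $S$ has value at least $1-\varepsilon$. This determines $\hat f(S)$.

The simulation resolves every evaluated set. Before each round, it resolves the sets $R$ of all calls in that round. If $f(R)\ge1-\varepsilon$, it answers the call itself. Otherwise $R$ is known, and it forwards the call. Finally, it inspects the output. The simulation gives up if it has made $Q'$ calls.

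Suppose that there are at most $\varepsilon k$ leaks. Since $(1-p_j)^K\le\varepsilon$, resolving a set inspects at most $K$ items of level $j$. An exposed item of any other level is a leak or the last item of some $P(R,X)$, so there are at most $\varepsilon k+Q$ of them. Including the forwarded calls and the inspection of the output, the number of calls is at most
$$QK+(\varepsilon k+Q)+Q+k<Q'.$$
Hence the simulation does not give up. By Lemmas 6 and 7, the output satisfies $\hat f(S)\le f(S)\le\rho_j+2\varepsilon$ with probability at least $1-\varepsilon$. We conclude as in the proof of Theorem 4. $\square$

By Lemma 1, stopping the greedy algorithm after $r$ steps gives the factor $1-(1-\frac1{\alpha k})^r$ with one call per round. Polynomially many additional calls can fail to improve on this.

**Corollary 1.** *For every fixed $\alpha>1$ and $\varepsilon$, there is a $\delta>0$ such that the following holds for all sufficiently large $n$. If $r\le k\le n^\delta$ and $Q\le n^\delta$, then every $(r,Q)$-algorithm, unrestricted or not, has approximation factor at most*
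$$1-\Big(1-\frac1{\alpha k}\Big)^r+6\varepsilon.$$

*Proof.* Choose $j$ with $\alpha^{-j}\le\varepsilon$, and put $\delta=1/(3j)$. We may assume $Q=\lfloor n^\delta\rfloor\geq k$. Then $(K+4)Q=O(n^{2\delta})$, whereas $Q_{j-1}\ge n^{1/j}=n^{3\delta}$. So Theorems 4 and 5 apply for large $n$. The claim follows from $\rho_j\le1-(1-\frac1{\alpha k})^r+\alpha^{-j}$. $\square$

Thus, if $k$ and $Q$ are $n^{o(1)}$, a constant factor requires $\Omega(k)$ rounds for every fixed $\alpha>1$. For $\alpha=1$, the remark after Theorem 2 gives the factor $1-1/e-O(\varepsilon)$ with $O(\Lambda^3/\varepsilon)$ rounds and $O(k\Lambda^3/\varepsilon)$ calls.

The last two corollaries concern the model of Definition 3. The first gives the price of keeping the sequential guarantee $\rho_1=1-(1-\frac1{\alpha k})^k$.

**Corollary 2.** *Fix $\alpha>1$ and $\varepsilon<\frac{\alpha-1}{18e\alpha^2}$, and let $r\le k/2$. An $(r,Q)$-algorithm with approximation factor $\rho_1-4\varepsilon$ needs $Q=\Omega(k+\sqrt{nk/r})$. If $r\ge2\Lambda^2/\varepsilon^2$, then $Q=O((k+\sqrt{nk/r})\log^4n)$ suffices.*

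*Proof.* Since $Q_1=\sqrt{nk/r}$, the upper bound is Theorem 3 with $j=1$. For the lower bound, the function $f(S)=|S|$ shows that $Q=\Omega(k)$. Furthermore, with $p_\ell=1/(\alpha^\ell k)$, we have
$$\rho_1-\rho_2\ge(k-r)(1-p_1)^{k-1}(p_1-p_2)\ge\frac{\alpha-1}{2e\alpha^2}>9\varepsilon.$$
Theorem 4 with $j=2$ therefore gives $\max\{Q,k\}>\varepsilon^3Q_1/4$. $\square$

Finally, we determine how precise the oracle must be if we want few rounds and almost no additional calls.

**Corollary 3.** *Let $k=\lfloor n^\kappa\rfloor$ for a fixed $0<\kappa<1$, and let $\alpha=\alpha(n)\in(1,2]$. Consider algorithms with $(\log n)^{O(1)}$ rounds and $k(\log n)^{O(1)}$ calls.*

1. *If $\alpha-1=O(\log\log n/\log n)$, then for every fixed $\varepsilon$ some such algorithm has approximation factor at least $1-1/e-5\varepsilon$.*
2. *If $\alpha-1=\omega(\log\log n/\log n)$, then every such algorithm has approximation factor $o(1)$.*

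*Proof.* Let $n$ be large. In the first case, $\ln\alpha\le C\ln\ln n/\ln n$ for a constant $C\ge1$. For $j=\lfloor\varepsilon\ln n/(C\ln\ln n)\rfloor$, we have $\alpha^j\le e^\varepsilon$ and $Q_j\le k(\ln n)^{C/\varepsilon}$. Apply Theorem 3 with $r=\lceil2j\Lambda^2/\varepsilon^2\rceil$, and note that $\rho_j\ge1-e^{-1/\alpha^j}\ge1-1/e-\varepsilon$.

In the second case, we may assume $r\le(\ln n)^C$ and $k\le Q\le k(\ln n)^C$ for a constant $C$. Put
$$j=\Big\lfloor\frac{(1-\kappa)\ln n}{(2C+2)\ln\ln n}\Big\rfloor.$$
Then $Q_{j-1}\ge\frac kr(n/k)^{1/j}\ge k(\ln n)^{C+2}$. So (4) holds for every fixed $\varepsilon$ and all large $n$. By Theorem 4, the factor is at most $r/k+\alpha^{-j}+5\varepsilon$. The first two terms tend to zero, and $\varepsilon$ is arbitrary. $\square$

## 5. Conclusion.

A sequential greedy algorithm pays for the imprecision of its oracle once. An algorithm with few rounds pays for it $j$ times, where $j$ is determined by the number of calls. For unit weights and at least polylogarithmically many rounds, we found the optimal approximation factor on each step of this trade-off and located the steps up to polylogarithmic factors.

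For arbitrary weights, we determined the best approximation parameter with which the greedy algorithm can be simulated in $o(k)$ rounds, in the same range. We have not determined the optimal approximation factor when single items occupy a constant fraction of the knapsack. It also remains open where the steps lie for unrestricted algorithms, since Theorem 5 loses a factor of order $k$ in the number of calls.

## References

Ajtai, M., V. Feldman, A. Hassidim, and J. Nelson (2015). "Sorting and selection with imprecise comparisons." In: *ACM Transactions on Algorithms* 12.2. arXiv:1501.02911.

Badanidiyuru, A. and J. Vondrák (2014). "Fast algorithms for maximizing submodular functions." In: *Proceedings of SODA 2014*.

Baliga, K., A. Xie, and A. Byju (2026). "Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly $\beta^\star\approx0.42944$." arXiv:2611.13575.

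Balkanski, E., A. Rubinstein, and Y. Singer (2019). "An exponential speedup in parallel running time for submodular maximization without loss in approximation." In: *Proceedings of SODA 2019*. arXiv:1804.06355.

Balkanski, E. and Y. Singer (2018). "The adaptive complexity of maximizing a submodular function." In: *Proceedings of STOC 2018*.

Barbosa, R. da Ponte, A. Ene, H. L. Nguyen, and J. Ward (2016). "A new framework for distributed submodular maximization." In: *Proceedings of FOCS 2016*. arXiv:1507.03719.

Chekuri, C. and K. Quanrud (2019). "Submodular function maximization in parallel via the multilinear relaxation." In: *Proceedings of SODA 2019*. arXiv:1807.08678.

Clarkson, K. L. (1995). "Las Vegas algorithms for linear and integer programming when the dimension is small." In: *Journal of the ACM* 42.2, pp. 488–499.

Ene, A. and H. L. Nguyen (2019). "Submodular maximization with nearly-optimal approximation and adaptivity in nearly-linear time." In: *Proceedings of SODA 2019*. arXiv:1804.05379.

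Gopi, S., G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu, and H. Zhang (2020). "Locally private hypothesis selection." In: *Proceedings of COLT 2020*.

Goundan, P. R. and A. S. Schulz (2007). "Revisiting the greedy approach to submodular set function maximization." Working paper, Massachusetts Institute of Technology.

Kumar, R., B. Moseley, S. Vassilvitskii, and A. Vattani (2015). "Fast greedy algorithms in MapReduce and streaming." In: *ACM Transactions on Parallel Computing* 2.3.

Li, W., P. Liu, and J. Vondrák (2020). "A polynomial lower bound on adaptive complexity of submodular maximization." In: *Proceedings of STOC 2020*. arXiv:2002.09130.

Münch, S. and S. Raach. "Greedy algorithms with imprecise oracles for submodular knapsack problems." Preprint, Trier University.

Neagu, R.-M., S. Pemmaraju, and B. Adhikari (2026). "Unified weakly modular function guarantees." arXiv:2612.22912.

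Nemhauser, G. L., L. A. Wolsey, and M. L. Fisher (1978). "An analysis of approximations for maximizing submodular set functions-I." In: *Mathematical Programming* 14, pp. 265–294.

Trevisan, C. (2023). "Sorting and selection in rounds with adversarial comparisons." arXiv:2310.09483.

Wolsey, L. A. (1982). "Maximising real-valued submodular functions: Primal and dual heuristics for location problems." In: *Mathematics of Operations Research* 7.3, pp. 410–425.
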